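# Hiding a Haar-random interferometer: pseudorandom states and unitaries from linear optics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assuming the hardness of learning with errors, we construct a publicly known, efficiently preparable state of $N$ photons in $n$ modes that a Haar-random interferometer turns into a pseudorandom state. An efficient observer who holds the preparation circuit and any polynomial number of output copies cannot tell the output from a Haar-random vector of the entire $N$-photon space. Random phase shifters already suffice. Knowing the input therefore does not make Gaussian orbits learnable, which answers the computational form of a hiding question raised by Iosue *et al.* [1]. We also construct a public gate that becomes a pseudorandom unitary when conjugated by a Haar-random interferometer. Finally, with no assumption, we show that the output of a typical input is statistically Haar-random for $(1-o(1))n$ copies, and that no input achieves this for $(1+o(1))n$ copies.

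---

Linear optics can be hard to simulate and still easy to learn. The output states of BosonSampling [2], and more generally all Gaussian images of Fock states, can be reconstructed in polynomial time from their first four moments [1]. Efficient learners have since been found for further bosonic and fermionic families [3,4]. An interferometer has only $n^2$ parameters, so it is tempting to expect that the output of any *known* input can be learned as well. Reference [1] proposed this task. It also asked the opposite question, with cryptography in mind: which inputs hide an interferometer best? Gheorghiu *et al.* later asked for no-go theorems in the same setting [5, Question 6]. The strongest version of these questions is the following. *Can a known input make the output of a Haar-random interferometer look completely random?* We show that it can.

The main obstacle is that the distribution of the secret is prescribed. Standard proofs that quantum states are hard to learn plant a cryptographic computation inside the unknown circuit. For circuits drawn from the Haar measure, hardness is usually postulated [6]. Here the entire cryptographic computation is public, and the only secret is the Haar-random interferometer. We first treat states, then unitaries, and then determine the number of copies at which a computational assumption becomes necessary.

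*Setting.—* Let $\mathcal H=\mathrm{Sym}^N(\mathbb C^n)$ be the space of $N$ photons in $n$ modes. It has the Fock basis $|\boldsymbol f\rangle$ and dimension $D=\binom{N+n-1}{N}$. An interferometer $W\in\mathrm U(n)$ acts by $\mathcal U_W$, the restriction of $W^{\otimes N}$ to $\mathcal H$. We allow any $N=n^{\Theta(1)}$, which covers both dilute and dense light.

An algorithm is *efficient* if it is a family of polynomial-size quantum circuits acting on binary encodings of occupation numbers. It may use non-Gaussian operations and measure all its copies jointly. A quantity is *negligible* if it is $n^{-\omega(1)}$. Two experiments are *indistinguishable* if every efficient algorithm has negligible advantage in telling them apart.

We use the learning with errors (LWE) assumption [7] with a quasi-polynomial modulus. Let $q$ be the product of the primes up to $(\log_2d)^2$, so that $q=d^{\Theta(\log d)}$. Let $\chi$ be the discretized Gaussian of width $3\sqrt d$, truncated to $[-d,d]$.

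**Assumption 1 (LWE).** *Let $m$ be any polynomial in $d$. For uniform $A\in\mathbb Z_q^{d\times m}$, uniform $s\in\mathbb Z_q^d$ and $e\sim\chi^m$, quantum circuits of size $\mathrm{poly}(d)$ distinguish $(A,A^Ts+e)$ from a uniform pair with advantage at most $d^{-\omega(1)}$.*

This follows from the worst-case quantum hardness of approximating the length of the shortest lattice vector within a factor $d^{\Theta(\log d)}$ [7,8].

*Hiding an interferometer.—* Our input state is specified by a public list $\kappa$ of uniformly random matrices over $\mathbb Z_q$. Probabilities below include the choice of $\kappa$.

**Theorem 2.** *Under Assumption 1, there is a state $|\psi_0\rangle\in\mathcal H$, efficiently preparable from $\kappa$, with the following property. For Haar-random $W\in\mathrm U(n)$, Haar-random $|\phi\rangle\in\mathcal H$ and every polynomial $k$, the experiments*

$$\big(\kappa,\ (\mathcal U_W|\psi_0\rangle)^{\otimes k}\big)\qquad\text{and}\qquad\big(\kappa,\ |\phi\rangle^{\otimes k}\big)$$

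*are indistinguishable. The same holds for every distribution of $W$, independent of $\kappa$, that is invariant under right multiplication by diagonal unitaries. In particular, it holds for one layer of independent uniform phase shifters.*

The outputs are thus pseudorandom in the sense of Ji, Liu and Song [9]. The input is fixed before the number of copies is chosen. Theorem 2 limits both of the tasks studied in Ref. [1], learning and convertibility.

**Corollary 3.** *Under Assumption 1, no efficient algorithm that receives $\kappa$ and copies of an unknown state can do either of the following.*

1. *Given copies of $\mathcal U_W|\psi_0\rangle$ for Haar-random $W$, output a circuit of any form that prepares a state with non-negligible expected fidelity to it.*
2. *Decide with bounded error whether the state equals some $\mathcal U_W|\psi_0\rangle$ or has overlap at most $2D^{-1/4}$ with every such state.*

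Consequently, no efficiently measurable family of invariants decides convertibility by passive optics, even when one of the two states is known.

Reference [1] quantifies hiding by the number $T(\psi_0)$ of exact moments needed to determine $W$. We do not compute this number. A large value would not by itself imply hardness: on two modes, for instance, $D=N+1$ and full tomography is efficient whatever the moments are. Theorem 2 applies to every efficient measurement, including moment estimation.

Complete proofs are in the End Matter and the Supplemental Material. We outline the idea here, ignoring noise and exceptional Fock states. Arrange the modes in short cycles of prime length. Rotating a cycle shifts the center of mass of its photons. Collecting these centers labels almost every Fock state by a pair $(x,z)$ with $x\in\mathbb Z_q^d$, in such a way that each translation $x\mapsto x+s$ is a permutation of the modes. Up to a fixed interferometer, our input is

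$$\sum_{x,z}(-1)^{F_\kappa(x,z)}|x,z\rangle ,$$

where $F_\kappa$ is a function that anyone can evaluate. The Haar measure is unchanged by inserting a secret permutation in front of $W$, and doing so replaces $F_\kappa(x,z)$ by $F_\kappa(x+s,z)$. States with random signs look Haar-random [10]. We therefore need a public function whose secret translate looks random, even under superposition queries. We take

$$F_\kappa(u,z)=\Big\lfloor u\cdot\Phi\big(\lfloor B^Tu\rceil,z\big)\Big\rceil . \tag{1}$$

Here $\lfloor\cdot\rceil$ rounds each element of $\mathbb Z_q$ to one bit, $B$ is a public matrix, and $\Phi$ is a public hash of the type introduced by Banerjee and Peikert [11]. At $u=x+s$, the secret enters only through $B^Ts$ and $s\cdot\Phi(\cdot)$. Both are linear in $s$, and LWE lets us replace them by a random vector and a random function. The inner rounding is injective in $x$, so each input $(x,z)$ then receives a fresh random value.

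*Hiding a gate.—* Secret translations also randomize a suitable public circuit. An unknown change of mode basis is then enough to make a known gate look Haar-random on every input.

**Theorem 4.** *Under Assumption 1, there is a unitary $V$ on $\mathcal H$, efficiently implementable from $\kappa$, with the following property. For Haar-random $W\in\mathrm U(n)$, the unitary*

$$\mathcal U_WV\mathcal U_W^\dagger$$

*is indistinguishable from a Haar-random unitary on $\mathcal H$ by algorithms that receive $\kappa$ and make adaptive forward queries.*

Composing with an independent interferometer gives the same statement for $\mathcal U_{W_2}V\mathcal U_{W_1}$. Inserting one public gate between two random interferometers therefore takes BosonSampling states from learnable to pseudorandom. The End Matter gives qubit versions of Theorems 2 and 4, in which the secret is one layer of single-qubit $Z$ rotations.

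*The limit of unconditional hiding.—* Against an observer with unlimited computing power, the relevant quantity is

$$\Delta_k(\psi)=\tfrac12\Big\|\,\mathbb E_W\big(\mathcal U_W|\psi\rangle\langle\psi|\mathcal U_W^\dagger\big)^{\otimes k}-\mathbb E_\phi|\phi\rangle\langle\phi|^{\otimes k}\Big\|_1 ,$$

with $W$ and $\phi$ Haar-random.

**Theorem 5.** *Let $\gamma=1+N/n$.*

*(a) If $k<n$ and $\psi$ is Haar-random, or drawn from a state $2k$-design, then*

$$\mathbb E_\psi\Delta_k(\psi)\le\sqrt{8k\eta},\qquad \eta=\max\{D^{-1/2},\gamma^{-(n-k)}\}.$$

*(b) If $k>n$, then every pure state $\psi\in\mathcal H$ satisfies*

$$\Delta_k(\psi)\ge1-k!\,(N+n+1)^{2k}\,\gamma^{-n(k-n)} .$$

Since $\Delta_k$ is nondecreasing in $k$, the quantity $\min_\psi\Delta_k(\psi)$ passes from $o(1)$ to $1-o(1)$ in the window

$$k=n\pm O(\log n/\log\gamma).$$

The window has width $o(n)$ for every $N=n^{\Theta(1)}$, and width $O(\log n)$ at constant photon density. The threshold is the number of modes, however many photons are used. Beyond it, only the computational indistinguishability of Theorem 2 is possible.

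*Comparison to prior hardness results.—* Gheorghiu *et al.* [5] showed that linear-optical equivalence of three-photon states is at least as hard as graph isomorphism. That result concerns the worst case and an inverse-polynomial gap in overlap. Ours holds on average, for a gap between one and an exponentially small number, and it excludes improper learning.

Hardness of state learning from lattice assumptions is known when the secret circuit computes a pseudorandom function [12]. For natural random ensembles, Refs. [6,13,14] introduce hardness as a new assumption. The closest construction we know is that of Mutreja and Zhandry [15], in which a secret group element imprints hashed phases on a public state. Their security proofs allow a bounded number of copies. We allow every polynomial number, and the group action is fixed by optics.

Theorem 4 is a quantum relative of the Even–Mansour cipher. Alagic and Russell [16] analyze that cipher with an ideal public permutation under a hidden-shift assumption. Ananth *et al.* [17] obtain pseudorandom unitaries from two calls to an ideal Haar-random oracle. We use one call to an explicit public circuit.

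Several ingredients come from earlier work. Equation (1) combines rounded key-homomorphic functions [11,18,19] with the key fingerprints of Bellare and Cash [20]. Such a combination was used for classical related-key security with restricted shifts in Refs. [19,21], whereas we need all shifts in superposition. The statistical part of Theorem 4 adapts the path-recording method of Ma and Huang [22], the constructions of Refs. [23,24], and a flattening step as in Ref. [25]. The count of magic squares behind Theorem 5 goes back to Diaconis and Gamburd [26].

*Conclusion.—* The learnability of BosonSampling states depends on their Fock input. Under LWE, another fully known input makes the same random interferometer produce states that no efficient experiment can tell from random vectors.

Several questions remain. First, our input is engineered and needs non-Gaussian computation to prepare. We do not know whether a product of single-mode states of polynomial energy can play its role. Second, our rounding argument needs a superpolynomial modulus, and a proof from polynomial-modulus LWE would be preferable. Finally, Theorem 4 does not address queries to the inverse unitary.

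---

# End Matter

## Learning and convertibility

We derive Corollary 3 from Theorem 2.

For the first part, run the learner on $k$ copies, execute the circuit it returns, and perform a swap test against one further copy. For a Haar-random state, measuring $k$ copies and preparing a guess achieves expected fidelity at most $(k+1)/(D+k)$ [27]. A learner with non-negligible expected fidelity would therefore contradict Theorem 2.

For the second part, let $\delta=D^{-1/4}/N$. Take a $\delta$-net of $\mathrm U(n)$ in operator norm with at most $(3/\delta)^{2n^2}=e^{\mathrm{poly}(n)}$ points. For each net point $W$,

$$\Pr_\phi\big[|\langle\phi|\mathcal U_W|\psi_0\rangle|>D^{-1/4}\big]=(1-D^{-1/2})^{D-1}.$$

We have $D=2^{n^{\Omega(1)}}$ and $\|\mathcal U_W-\mathcal U_{W'}\|\le N\|W-W'\|$. A union bound gives $\max_W|\langle\phi|\mathcal U_W|\psi_0\rangle|\le2D^{-1/4}$ except with negligible probability. The two experiments in Theorem 2 therefore lie on opposite sides of the decision problem.

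## Qubits and random circuits

**Corollary 6.** *Suppose Assumption 1 holds with $q=2^{\lceil(\log_2d)^2\rceil}$, and let $n$ be even. There are an $n$-qubit state $|\psi_0\rangle$ and an $n$-qubit unitary $V$, both efficiently implementable from a public $\kappa$, such that $\Theta|\psi_0\rangle$ and $\Theta V\Theta^\dagger$ are pseudorandom in the senses of Theorems 2 and 4. Here $\Theta$ is a product of independent uniform single-qubit $Z$ rotations.*

*Proof.* Put $d=\lfloor n^{1/4}\rfloor$. Identify $\{0,1\}^n$ with $X\times X$, where $X=\mathbb Z_q^d\times\mathbb Z_M$ and $M=2^{n/2}/q^d$. These coordinates replace Lemma S2, now with no exceptional states.

Let $Q$ apply the Fourier transform to each $\mathbb Z_q$ register. It conjugates a translation by $s$ into the phase $e^{2\pi i\,s\cdot x/q}$, which is a product of $Z$ rotations on the binary digits of $x$. Apply $Q$ to the state in Eq. (S5), and conjugate the gate in Eq. (S6) by $Q$.

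The proofs in Secs. S4 and S5 then apply with $\Theta Q$ as the outer unitary. Section S5 uses the Haar distribution of $W$ to absorb the translation, which $\Theta$ does here. Its only other use is to avoid exceptional states, and there are none. ∎

Consider any polynomial-size random circuit whose first layer consists of independent Haar-random gates covering all qubits. Its distribution absorbs $\Theta$, so it maps $|\psi_0\rangle$ to a pseudorandom state. The hardness of learning conjectured in Ref. [6] therefore follows from LWE, at every depth, if the input $|0^n\rangle$ is replaced by this public state. The conjecture for $|0^n\rangle$ itself is not addressed.

---

# Supplemental Material

## S1. Conventions and cited results

Section S2 analyzes the function in Eq. (1), and Sec. S3 constructs coordinates on Fock space. Sections S4 and S5 combine them to prove Theorems 2 and 4. Section S6 proves Theorem 5.

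We set $d=\lfloor\min(n,N)^{1/4}\rfloor$. Since $d=n^{\Theta(1)}$, the words polynomial and negligible have the same meaning in $d$ and in $n$. All oracles may be queried in superposition. We use four standard facts.

**(F1) Implementation.** The unitaries $\mathcal U_W$ [2], and Fourier transforms over $\mathbb Z_M$ with $\log M=\mathrm{poly}(n)$ [28], have polynomial-size circuits with exponentially small error. We suppress errors of this size.

**(F2) Simulating random functions [29].** An algorithm making $t$ queries behaves identically on a uniformly random function and on a $2t$-wise independent one. An efficient reduction can therefore simulate tables whose entries are independent and efficiently samplable.

**(F3) Small ranges [30].** Let a table have independent entries with a common distribution. Form a second table by drawing $r$ samples from that distribution and filling each entry with an independently and uniformly chosen one of them. An algorithm making $t$ queries distinguishes the two tables with advantage $O(t^3/r)$.

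**(F4) One-way to hiding [31].** Let two oracles agree outside a set $S$. The oracles, the set and the algorithm's input may be arbitrarily correlated. Run a $t$-query algorithm with one of the oracles and measure a uniformly chosen query. If the outcome lies in $S$ with probability $p$, then the algorithm distinguishes the oracles with advantage at most $2t\sqrt p$.

## S2. A public function with pseudorandom translates

In this section $q$ may be any even, superpolynomial modulus with $\log q=\mathrm{poly}(d)$ for which Assumption 1 holds.

### Description of the function

For $a\in\mathbb Z_q=\{0,\dots,q-1\}$, let $\lfloor a\rceil$ be $0$ if $a<q/2$ and $1$ otherwise. Vectors are rounded entrywise. Put $m=d\lceil\log_2q\rceil$. Let $\mathrm{bin}:\mathbb Z_q^d\to\{0,1\}^m$ be binary expansion, and let $G\in\mathbb Z_q^{d\times m}$ be the matrix of powers of two satisfying $G\,\mathrm{bin}(v)=v$.

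Fix a polynomial length $\ell_0$ for the argument $z$, and put $\ell=3m+\ell_0$. The public list $\kappa$ consists of independent uniform matrices

$$B\in\mathbb Z_q^{d\times3m},\qquad A_{j,b}\in\mathbb Z_q^{d\times m}\quad(1\le j\le\ell,\ b\in\{0,1\}).$$

For $h\in\{0,1\}^\ell$, define recursively

$$\Phi_\ell(h)=(1,0,\dots,0)^T,\qquad \varphi_j(h)=\mathrm{bin}\,\Phi_j(h),\qquad \Phi_{j-1}(h)=A_{j,h_j}\varphi_j(h).$$

Set $\Phi=\Phi_0$, and define $F_\kappa:\mathbb Z_q^d\times\{0,1\}^{\ell_0}\to\{0,1\}$ by Eq. (1).

**Theorem S1.** *For uniform $s\in\mathbb Z_q^d$, the oracle $(x,z)\mapsto F_\kappa(x+s,z)$ is indistinguishable from a uniformly random Boolean function, even given $\kappa$.*

### Proof of Theorem S1

For a vector $v\in\mathbb Z_q^{3m}$ and a function $R:\{0,1\}^\ell\to\mathbb Z_q$, define

$$y(x)=B^Tx+v,\qquad h=(\lfloor y(x)\rceil,z),\qquad \xi(x,z)=x\cdot\Phi(h)+R(h). \tag{S1}$$

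We compare the oracles $\lfloor\xi\rceil$ arising from three choices of $(v,R)$.

- *Real:* $v=B^Ts$ and $R(h)=s\cdot\Phi(h)$. In this case $\lfloor\xi(x,z)\rceil=F_\kappa(x+s,z)$.
- *Noisy:* $v=B^Ts+e$ and $R(h)=s\cdot\Phi(h)+\sum_{j=1}^\ell e_{h_{\le j}}\cdot\varphi_j(h)$. Here $e\sim\chi^{3m}$, and each nonempty prefix $p$ has an independent $e_p\sim\chi^m$.
- *Ideal:* $v$ and $R$ are uniform and independent.

**Step 1: the noisy and ideal pairs are indistinguishable.** We prove this for an algorithm that receives $\kappa$, $v$ and an oracle for $R$. The hybrids follow Ref. [11].

For each nonempty prefix $p$, draw independent uniform $s_p\in\mathbb Z_q^d$ and $w_p\in\mathbb Z_q^m$, and let $s_\emptyset=s$. For $0\le i\le\ell$, set

$$R_i(h)=\sum_{j\le i}w_{h_{\le j}}\cdot\varphi_j(h)+s_{h_{\le i}}\cdot\Phi_i(h)+\sum_{j>i}e_{h_{\le j}}\cdot\varphi_j(h).$$

Hybrid $i$ uses $R_i$, together with the noisy $v$ if $i=0$ and an independent uniform $v$ otherwise. Hybrid $0$ is the noisy pair. Hybrid $\ell$ is the ideal pair, because $R_\ell(h)$ contains the independent uniform summand $s_h\cdot\Phi_\ell(h)$.

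Write $p=h_{<i}$ and $b=h_i$. The functions $R_{i-1}$ and $R_i$ share the terms with $j<i$ and $j>i$. The remaining terms have the form $\theta_{p,b}\cdot\varphi_i(h)$, where

$$\theta_{p,b}=A_{i,b}^Ts_p+e_{pb}\ \text{ in }R_{i-1},\qquad \theta_{p,b}=w_{pb}+G^Ts_{pb}\ \text{ in }R_i .$$

The shared terms do not involve these random variables and can be simulated by (F2). It therefore suffices to compare the two versions of the table $p\mapsto(\theta_{p,0},\theta_{p,1})$. Given $\kappa$, its entries are independent and identically distributed. They are LWE vectors for the matrix $(A_{i,0}\,|\,A_{i,1})$ in the first version, and uniform vectors in the second.

For $i=1$ the table has one entry. We append $v$ and apply Assumption 1 to $(A_{1,0}\,|\,A_{1,1}\,|\,B)$.

For $i>1$, use (F3) to reduce both tables to $r$ samples. For polynomial $r$, the LWE samples can be replaced by uniform ones one at a time, because they have independent secrets and the matrix is public. The advantage is thus $O(t^3/r)$ plus a negligible term. This holds for every polynomial $r$, so the advantage is negligible. Summing over the $\ell$ hybrids completes the step.

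**Step 2: the ideal oracle is random.** Fix $x\ne x'$ and a coordinate $i$. The number $y_i(x)$ is uniform and independent of $\delta=y_i(x')-y_i(x)$. The difference $\delta$ is uniform on a subgroup of $\mathbb Z_q$ of some order $r\ge2$.

Represent $\delta$ with $|\delta|\le q/2$. Given $\delta$, the roundings of $y_i(x)$ and $y_i(x')$ differ with probability $2|\delta|/q$. The average of this quantity over the subgroup is $2\lfloor r^2/4\rfloor/r^2\ge4/9$. Different coordinates are independent, so $x\mapsto\lfloor y(x)\rceil$ fails to be injective with probability at most

$$q^{2d}(5/9)^{3m}\le\big(4\cdot(5/9)^3\big)^m\le0.7^m. \tag{S2}$$

When the map is injective, distinct inputs $(x,z)$ use distinct entries of $R$ in Eq. (S1). Hence $(\kappa,v,\xi)$ is within total variation distance $0.7^m$ of an independent uniform triple. For such a triple, $\lfloor\xi\rceil$ is a uniformly random Boolean function independent of $(\kappa,\,v,\,\xi\bmod q/2)$.

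**Step 3: removing the noise.** Let $E=\ell md$, which bounds the noise in each entry of $v$ and in each value of $R$. Call $(x,z)$ *fragile* if one of the $3m+1$ numbers $y_i(x)$, $\xi(x,z)$ is within distance $E$ of a multiple of $q/2$.

Run the distinguisher with $\kappa$ and the ideal oracle $\lfloor\xi\rceil$, and measure a random query. For the independent triple of Step 2, the vector $v$ and the function $\xi\bmod q/2$ remain uniform given $\kappa$ and the outcome. The outcome is therefore fragile with probability at most

$$0.7^m+(3m+1)\frac{2(2E+1)}q , \tag{S3}$$

which is negligible. Fragility can be tested efficiently using $\kappa$, $v$ and $R$. By Step 1, the corresponding probability is also negligible for the noisy oracle.

On an input that is not fragile for the noisy pair, deleting the noise changes neither $\lfloor y(x)\rceil$ nor $\lfloor\xi(x,z)\rceil$. The real and noisy oracles agree on such inputs, so (F4) shows that they are indistinguishable. Steps 1 and 2 show that the noisy oracle is indistinguishable from a random function. ∎

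## S3. Translations by mode permutations

Let $\mathcal F$ be the set of the $D$ occupation patterns.

**Lemma S2.** *There are a group $X=\mathbb Z_q^d\times\mathbb Z_M$, an efficiently recognizable set $\mathcal F_0\subseteq\mathcal F$, and mode permutations $\pi_{s,s'}$ for $s,s'\in\mathbb Z_q^d$, with the following properties.*

1. *Both $\epsilon=1-|\mathcal F_0|/D$ and $1/|X|$ are negligible.*
2. *There is a bijection between $\mathcal F_0$ and $X\times X$ that is efficient in both directions.*
3. *The unitary $T_{s,s'}=\mathcal U_{\pi_{s,s'}}$ preserves $\mathcal F_0$ and acts on it by $|a,b\rangle\mapsto|a+s,b+s'\rangle$. The shifts are added to the $\mathbb Z_q^d$ components.*
4. *One explicit $Q\in\mathrm U(n)$ makes every $Q\pi_{s,s'}Q^\dagger$ diagonal.*

*Proof.* Let $\sigma\le(\log_2d)^4$ be the sum of the primes dividing $q$, and let $L=\lfloor n/(2d\sigma)\rfloor$. For each pair $(i,p)$, with $1\le i\le2d$ and $p$ a prime dividing $q$, reserve $L$ consecutive cycles of $p$ modes each. All these cycles are disjoint.

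For $u=(s,s')\in\mathbb Z_q^{2d}$, let $\pi_u$ rotate every cycle of $(i,p)$ by $u_i\bmod p$. The discrete Fourier transform on each cycle diagonalizes all these permutations, which gives property 4.

A cycle with occupations $f_0,\dots,f_{p-1}$ has weight $w=\sum_jf_j\bmod p$. If $w\neq0$, define its center to be

$$w^{-1}\sum_jjf_j\bmod p .$$

Rotating the cycle by one step preserves its weight and adds one to its center.

Call a pattern *regular* if every pair $(i,p)$ has a cycle of nonzero weight. For each pair, take the center of the first such cycle. The Chinese remainder theorem combines these centers into $x(\boldsymbol f)\in\mathbb Z_q^{2d}$, and $x(\pi_u\boldsymbol f)=x(\boldsymbol f)+u$. Every regular pattern is therefore uniquely of the form $\pi_x\boldsymbol f^0$, with $\boldsymbol f^0$ regular and $x(\boldsymbol f^0)=0$.

Let $K$ be the number of these representatives $\boldsymbol f^0$. They can be recognized in one pass over the modes using $O(\log n)$ bits of memory. One stores the running photon count, the two sums for the current cycle, and whether a nonzero cycle has already occurred for the current pair. Dynamic programming then counts the valid completions of any prefix in polynomial time. This gives an efficient lexicographic ranking of the representatives, and an efficient inverse.

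Put $M=\lfloor\sqrt K\rfloor$. Let $\mathcal F_0$ consist of the regular patterns whose representative has rank in $\{0,\dots,M^2-1\}$. Splitting $x$ into two halves and the rank into two digits in base $M$ gives properties 2 and 3.

For property 1, let $\tau=N/(N+n)$. Draw the occupations independently with $\Pr[f_j=r]=(1-\tau)\tau^r$. Conditioned on having total $N$, they are uniform on $\mathcal F$. The conditioning event has probability

$$D\tau^N(1-\tau)^n=\frac n{N+n}\binom{N+n}N\tau^N(1-\tau)^n\ge(N+n+1)^{-2}, \tag{S4}$$

because $N$ is a most likely value of the binomial distribution with parameters $N+n$ and $\tau$.

Before conditioning, a single occupation lies in any given residue class modulo $p$ with probability at most $(1-\tau)/(1-\tau^p)\le1/(1+\tau)$. Each cycle therefore has weight zero with probability at most $1/(1+\tau)\le2^{-\tau}$, independently of the other cycles. Since $\tau n\ge d^4/2$, we have $\tau L\ge d^2$ for large $d$. The fraction of irregular patterns is thus at most $\mathrm{poly}(n)\,2^{-d^2}$.

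Finally, $D\ge2^{d^4-1}$ and $q^{2d}=2^{O(d\log^2d)}$, so $K=2^{\Omega(d^4)}$. Discarding the ranks from $M^2$ upward loses a further fraction of at most $2/\sqrt K$. ∎

From now on we identify $\mathcal F_0$ with $X\times X$. We write $a=(a_1,a_2)$ and $b=(b_1,b_2)$, with $a_1,b_1\in\mathbb Z_q^d$.

## S4. Proof of Theorem 2

Encode $(a_2,b)$ as the string $z$, and define

$$|\zeta\rangle=\frac1{|X|}\sum_{a,b\in X}(-1)^{F_\kappa(a_1,z)}|a,b\rangle,\qquad|\psi_0\rangle=\mathcal U_Q|\zeta\rangle. \tag{S5}$$

Lemma S2 and (F1) give an efficient preparation circuit.

The state $T_{s,0}^\dagger|\zeta\rangle$ has signs $(-1)^{F_\kappa(a_1+s,z)}$. Each copy can be prepared with one query to the oracle of Theorem S1. Given $\kappa$, any polynomial number $k$ of copies is therefore indistinguishable from $k$ copies of a flat state on $\mathcal F_0$ with independent random signs. Let $\rho$ be the averaged $k$-copy state of the latter ensemble.

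Let $P_{\rm sym}$ project onto $\mathrm{Sym}^k\mathcal H$, which has dimension $d_k=\binom{D+k-1}k$. The Haar average is $P_{\rm sym}/d_k$. Let $P$ project onto tuples of $k$ distinct elements of $\mathcal F_0$. The sign average between two such tuples vanishes unless one is a reordering of the other, so

$$P\rho P=k!\,|\mathcal F_0|^{-k}\,PP_{\rm sym}.$$

Thus $\rho$ and $P_{\rm sym}/d_k$ coincide after conditioning on $P$. Each passes $P$ with probability $1-O(k\epsilon+k^2/|\mathcal F_0|)$. By the gentle measurement lemma, their trace distance is negligible.

Now let $W$ have any distribution allowed in Theorem 2. Since $Q\pi_{s,0}^{-1}Q^\dagger$ is diagonal, multiplying $W$ on the right by it does not change the distribution. Jointly with $\kappa$, the state $\mathcal U_W|\psi_0\rangle$ is therefore distributed as

$$\mathcal U_W\mathcal U_Q\,T_{s,0}^\dagger|\zeta\rangle ,$$

with $W$, $s$ and $\kappa$ independent.

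Given a distinguisher for these states, fix a value of $W$ that achieves at least its average advantage. Apply $\mathcal U_W\mathcal U_Q$ to each input copy before running it. This operation is efficient and preserves the Haar ensemble. We obtain a distinguisher between copies of $T_{s,0}^\dagger|\zeta\rangle$ and copies of a Haar-random state, whose advantage we have shown to be negligible. ∎

## S5. Proof of Theorem 4

### Description of the gate

All gates in this subsection act as the identity on Fock states outside $\mathcal F_0$.

On a cyclic group $\mathbb Z_r$, consider the matrix with entries $r^{-1/2}\omega^{(j-j')^2}$, where $\omega=e^{i\pi(r+1)/r}$. Its entries depend only on $j-j'$ modulo $r$. It is a Fourier transform placed between two diagonal unitaries, so it is unitary and efficient.

Let $J$ be the tensor product of these matrices over the cyclic factors of $X$, acting on the register $a$. It commutes with translations, and its matrix entries on that register all have modulus $|X|^{-1/2}$.

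Given functions $\alpha,\beta:X\times X\to\mathbb Z_4$ and $g,g':X\to X$, define

$$Z_\alpha|a,b\rangle=i^{\alpha(a,b)}|a,b\rangle,$$

$$O|a,b\rangle=i^{\beta(a,b)}|a+g'(b'),\,b'\rangle,\quad\text{where } b'=b+g(a),$$

$$V=O\,J\,Z_\alpha. \tag{S6}$$

For the public gate, compute $\alpha(a,b)$, $\beta(a,b)$ and $g(a)$ from the bits $F_\kappa(a_1,z)$. The string $z$ lists the name of the function, its remaining arguments and a bit index. Compute $g'(b)$ in the same way from the bits $F_\kappa(b_1,z)$.

To obtain an element of $X$, reduce an integer of $3\lceil\log_2|X|\rceil$ bits modulo $|X|$. If the bits are uniform, the resulting table $X\to X$ is within total variation distance $1/|X|$ of uniform.

### Reduction to random functions

Direct substitution shows that $T_{s,s'}^\dagger VT_{s,s'}$ again has the form (S6), with the functions

$$\alpha(a+s,b+s'),\qquad\beta(a+s,b+s'),\qquad g(a+s),\qquad g'(b+s').$$

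Apply Theorem S1 to $s$, with the reduction sampling $s'$ itself. The first three functions become independent uniform functions, whose distribution no longer depends on $s'$. Next apply Theorem S1 to $s'$, simulating those three functions by (F2). It follows that, given $\kappa$, the gate $T_{s,s'}^\dagger VT_{s,s'}$ is indistinguishable from the gate $V_{\rm rand}$ built from four independent uniform functions.

For Haar-random $W$, the matrices $W$ and $W\pi_{s,s'}^{-1}$ have the same distribution. As in Sec. S4, $\mathcal U_WV\mathcal U_W^\dagger$ is therefore indistinguishable from $\mathcal U_WV_{\rm rand}\mathcal U_W^\dagger$. The rest of the proof is statistical.

### Recording the queries

Let $P_\perp$ project onto the Fock states outside $\mathcal F_0$. Let $P_=$ project onto pairs of elements of $\mathcal F_0$ whose $a$ coordinates agree.

**Lemma S3.** *For each algorithm $\mathcal A$ making $t\le\sqrt D$ forward queries, there is an operator $\rho_{\mathcal A}^*$ with the following property. Build $O$ from uniform $\beta,g,g'$. Let $(C,C')$ be any random pair of unitaries on $\mathcal H$, independent of $O$, such that*

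$$\|\mathbb E\,C^\dagger P_\perp C\|\le\epsilon,\qquad\|\mathbb E\,(C^\dagger)^{\otimes2}P_=C^{\otimes2}\|\le2/|X|. \tag{S7}$$

*Then the averaged final state of $\mathcal A$ with oracle $C'OC$ is within $O(t^2\epsilon+t^3/|X|)$ of $\rho^*_{\mathcal A}$ in trace norm.*

*Proof.* Purify the algorithm. Its final state with oracle $U$ is a sum over paths,

$$\sum_{\boldsymbol x,\boldsymbol y\in\mathcal F^t}\Big(\prod_{i=1}^tU_{y_ix_i}\Big)|\mathcal A_{\boldsymbol x\boldsymbol y}\rangle ,$$

where the vectors $|\mathcal A_{\boldsymbol x\boldsymbol y}\rangle$ do not depend on $U$.

*The reference state.* Introduce auxiliary bosonic modes $c_{yx}$, initially in the vacuum. Each auxiliary boson carries an output label $y$ and an input label $x$. For $S\subseteq\mathcal F$, put

$$\hat G_S=D^{-1/2}\sum_{y\in S}\sum_{x\in\mathcal F}|y\rangle\langle x|\otimes c_{yx}^\dagger .$$

The operator $\hat G_{\mathcal F}$ purifies a complex Gaussian random matrix, and is a variant of the path-recording oracle of Ref. [22]. The commutation relations give

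$$\hat G_S^\dagger\hat G_S=\frac{|S|}D+\frac1D\sum_{y\in S}\sum_{x,x'}|x'\rangle\langle x|\otimes c_{yx}^\dagger c_{yx'} .$$

On the sector with $j$ auxiliary bosons, the last sum is a sum of $j$ operators of norm at most one. Each swaps the query register with one boson's input label and projects that boson's output label onto $S$. On this sector, therefore,

$$\big\|\hat G_S^\dagger\hat G_S-|S|/D\big\|\le j/D. \tag{S8}$$

Let $|\Gamma_{\mathcal A}\rangle$ be the vector obtained by answering every query with $\hat G_{\mathcal F}$. Let $\rho^*_{\mathcal A}$ be its reduced operator on the algorithm's registers. By Eq. (S8),

$$1-t^2/D\le\mathrm{Tr}\,\rho^*_{\mathcal A}\le(1+t/D)^t\le3 .$$

*Comparison on good paths.* Call the inputs of a path good if they lie in $\mathcal F_0$ and have distinct $a$ coordinates. Call the outputs good if they lie in $\mathcal F_0$ and have distinct $b$ coordinates. A path is good if both conditions hold.

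Goodness depends only on the multiset of pairs $(y_i,x_i)$, so it defines a projector on the auxiliary bosons. Let $\rho^{\rm good}$ be the reduced operator of the good part of $|\Gamma_{\mathcal A}\rangle$, and let $\delta_{\mathcal A}$ be the squared norm of the remainder. Then $\rho^*_{\mathcal A}-\rho^{\rm good}$ is positive and has trace $\delta_{\mathcal A}$.

For a good path $(\boldsymbol x,\boldsymbol y)$ and an arbitrary path $(\boldsymbol x',\boldsymbol y')$, we have

$$\mathbb E\prod_iO_{y_ix_i}\overline{O_{y'_ix'_i}}=\begin{cases}|X|^{-2t}&\text{if the two lists of pairs agree up to order,}\\0&\text{otherwise.}\end{cases}$$

To see this, note that averaging over $\beta$ forces each of the $t$ distinct inputs $x_i$ to occur in $\boldsymbol x'$. Since $O$ is a permutation matrix with phases, equal inputs must have equal outputs. A good path prescribes $g$ at $t$ distinct points and $g'$ at $t$ distinct points, which has probability $|X|^{-2t}$.

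The auxiliary bosons produce the same correlations, with $D^{-t}\le|X|^{-2t}$ in place of $|X|^{-2t}$. Moreover, the cross terms between good and other paths vanish. The averaged final state $\rho_O$ with oracle $O$ therefore satisfies $\rho_O\ge\rho^{\rm good}$. Since $\mathrm{Tr}\,\rho_O=1$,

$$\|\rho_O-\rho^*_{\mathcal A}\|_1\le(1-\mathrm{Tr}\,\rho^{\rm good})+\delta_{\mathcal A}\le2\delta_{\mathcal A}+t^2/D. \tag{S9}$$

*Outputs are good for every algorithm.* Split the part of $|\Gamma_{\mathcal A}\rangle$ with bad outputs according to the first query at which the outputs become bad. Given the multiset of earlier outputs, that query acts as $\hat G_S$ for a set with $|S|\le\epsilon D+t|X|$.

Different earlier multisets have orthogonal images, because the new output is still in the query register and can be subtracted from the record. By Eq. (S8), this step has norm at most $(\epsilon+2t/|X|)^{1/2}$. Summing over the $t$ possible steps, the part with bad outputs has squared norm at most $3t^2(\epsilon+2t/|X|)$.

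*Inputs are good on average.* For fixed $C,C'$, let $\mathcal A'$ be the algorithm that, given an oracle $U$, runs $\mathcal A$ with $C'UC$. From the definition of $\hat G_{\mathcal F}$, the vector $|\Gamma_{\mathcal A'}\rangle$ is obtained from $|\Gamma_{\mathcal A}\rangle$ by applying $C$ to every input label and $(C')^T$ to every output label. These operations act only on the auxiliary bosons, so $\rho^*_{\mathcal A'}=\rho^*_{\mathcal A}$.

The projector onto bad inputs is at most the sum of $P_\perp$ over the $t$ input labels and of $P_=$ over their pairs. By Eq. (S7), its average weight in $|\Gamma_{\mathcal A'}\rangle$ is at most $3(t\epsilon+t^2/|X|)$.

Together with the bound on outputs, this gives $\mathbb E\,\delta_{\mathcal A'}=O(t^2\epsilon+t^3/|X|)$. Apply Eq. (S9) to $\mathcal A'$ and average over $(C,C')$. ∎

### Completing the proof

Consider the positive operator

$$\mathbb E_\alpha\,(Z_\alpha^\dagger J^\dagger)^{\otimes2}P_=(JZ_\alpha)^{\otimes2}.$$

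Averaging over fourth roots of unity leaves only blocks spanned by $|x,x'\rangle$ and $|x',x\rangle$. These blocks have size at most two. Their diagonal entries are at most $1/|X|$, because all entries of $J$ on the register $a$ have modulus $|X|^{-1/2}$. The operator therefore has norm at most $2/|X|$.

It follows that $C=JZ_\alpha Y$ satisfies Eq. (S7) whenever $Y$ is an independent random unitary with $\mathbb E\,Y^\dagger P_\perp Y=\epsilon I$. By Schur's lemma, this holds for Haar-random $Y$ on $\mathcal H$. It also holds for $Y=\mathcal U_W^\dagger$, since $\mathcal H$ is an irreducible representation of $\mathrm U(n)$.

Apply Lemma S3 to both choices, with $C'=Y^\dagger$ for the second and $C'=I$ for the first. The first oracle is exactly Haar-random. The second is $\mathcal U_WV_{\rm rand}\mathcal U_W^\dagger$. For polynomial $t$, both final states are negligibly close to the same operator $\rho^*_{\mathcal A}$, which proves Theorem 4. ∎

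## S6. Proof of Theorem 5

Write $\rho_k=\mathbb E_W(\mathcal U_W|\psi\rangle\langle\psi|\mathcal U_W^\dagger)^{\otimes k}$ and $D^{(j)}=D(D+1)\cdots(D+j-1)$, so that $d_k=D^{(k)}/k!$.

### Fewer than $n$ copies

We may assume $8k\eta\le1$, since otherwise the claim is trivial. The Cauchy–Schwarz inequality on $\mathrm{Sym}^k\mathcal H$ gives

$$4\Delta_k(\psi)^2\le d_k\,\mathrm{Tr}\rho_k^2-1 .$$

By invariance of the Haar measure, $\mathrm{Tr}\rho_k^2=\mathbb E_W|\langle\psi|\mathcal U_W|\psi\rangle|^{2k}$. Averaging over $\psi$ gives

$$\mathbb E_\psi\mathrm{Tr}\rho_k^2=\frac1{D^{(2k)}}\sum_{\sigma\in S_{2k}}\mathbb E_W\prod_{\text{cycles }c\text{ of }\sigma}\mathrm{Tr}\,\mathcal U_W^{\,j(c)} . \tag{S10}$$

Here $k$ of the positions have charge $+1$, the other $k$ have charge $-1$, and $j(c)$ is the total charge of the cycle $c$.

Each neutral cycle contributes a factor $D$. Let $m\le k$ be the sum of the positive cycle charges. The product over the charged cycles is the trace of $\mathcal U_W^{\otimes m}\otimes\overline{\mathcal U_W}^{\otimes m}$ times a permutation operator. Averaging over $W$ replaces this tensor product by the projector onto its invariant vectors. The average therefore has modulus at most the rank of that projector, which equals the dimension of the commutant of $\{\mathcal U_W^{\otimes m}\}$.

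By Schur–Weyl duality, this commutant is spanned by the permutations of $Nm$ photons, compressed to $\mathcal H^{\otimes m}$. Such a compression depends only on the $m\times m$ array recording how many photons move from each copy to each copy. Every row of the array sums to $N$. The dimension is thus at most $\binom{N+m-1}N^m\le(\eta D)^m$, where we used

$$\binom{N+k-1}N=D\prod_{j=k}^{n-1}\frac j{N+j}\le D\gamma^{-(n-k)} .$$

Suppose that $\sigma$ has exactly $k-u$ neutral cycles of length two, and $z$ longer neutral cycles. Each longer neutral cycle contains at least two positive positions, and the charged cycles together contain at least $m$. Hence $2z+m\le u$. Since $\eta D\ge\sqrt D$, the term of $\sigma$ in Eq. (S10) has modulus at most

$$D^{k-u}D^z(\eta D)^m\le D^{k-u}(\eta D)^{2z+m}\le D^k\eta^u .$$

The number of such permutations is at most

$$\binom ku^2(k-u)!\,(2u)!=k!\binom ku\frac{(2u)!}{u!}\le k!\,(4k)^u .$$

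Using $D^{(2k)}\ge D^kD^{(k)}$, we conclude that

$$d_k\,\mathbb E_\psi\mathrm{Tr}\rho_k^2\le\sum_{u\ge0}(4k\eta)^u\le1+8k\eta .$$

Part (a) follows from Jensen's inequality.

### More than $n$ copies

The vector $(\mathcal U_W|\psi\rangle)^{\otimes k}$ is a homogeneous polynomial of degree $Nk$ in the $n^2$ entries of $W$. All its values lie in the span of its coefficient vectors. With $\tau=N/(N+n)$, so that $1-\tau=1/\gamma$, we get

$$\operatorname{rank}\rho_k\le\binom{Nk+n^2-1}{Nk}\le\tau^{-Nk}\gamma^{n^2}.$$

The last inequality says that a negative binomial probability is at most one. On the other hand, Eq. (S4) gives

$$d_k\ge\frac{D^k}{k!}\ge\frac{\tau^{-Nk}\gamma^{nk}}{k!\,(N+n+1)^{2k}} .$$

The projector onto the support of $\rho_k$ accepts $\rho_k$ with certainty. It accepts the Haar average with probability

$$\frac{\operatorname{rank}\rho_k}{d_k}\le k!\,(N+n+1)^{2k}\gamma^{-n(k-n)} ,$$

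which proves part (b). ∎
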